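# Equivalence of SQL Queries under Embedded Dependencies: Complete Tests for Three Classes, and Undecidability Despite Chase Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equivalence of conjunctive (CQ) queries, with duplicates counted, on the finite databases that satisfy a set Σ of embedded dependencies. Chirkova and Genesereth proposed tests for bag and bag-set semantics for all inputs on which set-semantics chase terminates. We show that those tests are incomplete, and that no algorithm covers all such inputs: there is a fixed Σ under which every CQ query has a terminating chase sequence, yet bag-set equivalence is undecidable.

We then characterize equivalence for three classes of dependencies:

- weakly acyclic tgds with arbitrary egds;
- frontier-guarded tgds with arbitrary functional dependencies;
- primary keys with tgds whose conclusions constrain only key columns.

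The characterization holds under bag, bag-set and combined semantics, and it does not assume that chase terminates. In all three classes it gives a complete test whenever chase terminates on the two queries. In the third class it reduces equivalence to set containment even when chase does not terminate. Equivalence is 2EXPTIME-complete in the first class. It is PSPACE-complete for primary keys with inclusion dependencies into key columns, which include cyclic foreign keys. Finally, under functional dependencies alone, inequivalent queries over set-valued relations differ on a database of quadratic size. This answers two recent questions of Cohen for queries without comparisons.

## 1 Introduction

An optimizer may replace one SQL query by another only if both return the same rows, the same number of times, on every legal database. Without dependencies, this condition is well understood for CQ queries. Set equivalence amounts to containment mappings in both directions [5], and bag and bag-set equivalence amount to isomorphism tests [6]. Under set semantics, dependencies are handled by chasing the queries first, provided that chase terminates [12].

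Chirkova and Genesereth [9] sought the same guarantee for bag and bag-set semantics. Their *sound chase* performs only those steps that preserve multiplicities. Their main result (Theorems 6.1 and 6.2 of the corrected arXiv text) asserts that, whenever set-semantics chase terminates on two queries, the queries are equivalent under Σ exactly when their sound-chase results are equivalent without Σ, apart from declarations that relations are sets.

More recently, Cohen [11] considered *combined semantics*, in which only some variables contribute to multiplicities. She characterized equivalence under primary keys and acyclic foreign keys, for queries satisfying a condition called key-anchorability. She also bounded the size of counterexamples by a function exponential in a width parameter. She left open the queries that are not key-anchorable, and asked whether a polynomial bound holds.

**Our contributions.** We chase without restriction, and afterwards ask which values in the result are determined by the counted variables. Section 3 defines the three classes of dependencies named in the abstract, denoted $\mathcal W$, $\mathcal G$ and $\mathcal K$ in that order. Our results are as follows.

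- The tests of [9] reject some equivalent queries, already for two acyclic inclusion dependencies (Section 4.1).
- For Σ in $\mathcal W$, $\mathcal G$ or $\mathcal K$, two queries are equivalent exactly when each *covers* the other (Theorems 4.6 and 5.5). Chase need not terminate.
- In these classes, equivalence is decidable whenever both queries have terminating chase sequences. For $\mathcal W$ they always do, and the problem is 2EXPTIME-complete (Section 6.1).
- For $\mathcal K$, which contains every set of tgds without egds, equivalence reduces to set containment with no termination assumption. In particular, it is decidable in PSPACE for primary keys and arbitrary foreign keys referencing them (Section 6.2).
- Under functional dependencies alone and over set-valued relations, inequivalent queries with at most $m$ subgoals and $k$ counted variables differ on a database with at most $(k+1)m$ facts (Section 6.3).
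- Some restriction on Σ beyond the hypothesis of [9] is unavoidable. Bag-set equivalence is undecidable for a fixed Σ under which every query has a terminating chase sequence (Section 7).

## 2 Preliminaries

### 2.1 The Basics

Fix a finite nonempty set $C$ of constants that includes all constants of the queries and dependencies at hand. A *database* is a finite relational structure whose domain contains $C$. A *homomorphism* preserves facts and fixes each member of $C$. In a direct product of databases we identify $(c,\dots,c)$ with $c$ for $c\in C$. When a tuple is used as a set, we mean the set of its entries.

A *query* has the form
$$Q(\bar X) \;\text{:-}\; \phi(\bar X,\bar Y,\bar Z),$$
where $\phi$ is a conjunction of relational atoms containing all the variables. The non-head variables are divided into *counted variables* $\bar Y$ and *set variables* $\bar Z$. For a second query $Q'$ we write $\bar X',\bar Y',\phi'$, and we assume that the two heads have equal length.

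The *canonical database* of $Q$ has the variables of $Q$ and the members of $C$ as its elements, and the subgoals as its facts. A *match* of $Q$ in $D$ is a homomorphism $\gamma$ from this database to $D$. The tuple $\gamma(\bar X,\bar Y)$ is then a *record* of $Q$ in $D$, with *head* $\gamma(\bar X)$. The answer $Q(D)$ is the bag containing one copy of the head of each distinct record.

This is combined semantics [10]. It is set semantics if $\bar Y$ is empty, and bag-set semantics if $\bar Z$ is empty.

### 2.2 Dependencies and Chase

Throughout, Σ is a finite set of dependencies of two kinds:

- *tgds* $\phi(\bar X,\bar Y)\to\exists\bar Z\,\psi(\bar X,\bar Z)$;
- *egds* $\phi\to T_1=T_2$.

Here $\phi$ and $\psi$ are conjunctions of relational atoms, and each $T_i$ is a constant or a variable of $\phi$. The variables $\bar X$ that occur on both sides of a tgd are its *frontier*. A tgd is *full* if $\bar Z$ is empty. An *inclusion dependency* is a tgd with one atom on each side, no constants, and no variable repeated within an atom. A *functional dependency* (fd) $R:L\to j$ is the egd stating that $R$-facts that agree on the positions in $L$ agree on position $j$.

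A *model* is a database that satisfies Σ, so models are finite. A product of models is a model. We write $Q\equiv_\Sigma Q'$ if $Q(D)=Q'(D)$ for all models $D$. We write $P\sqsubseteq_\Sigma P'$ for containment under set semantics on all models.

We use the standard chase, treating elements outside $C$ as variables. A step either adds fresh witnesses for a violated tgd, or identifies two elements to repair a violated egd. It *fails* if the two elements are distinct constants. A chase sequence is *terminating* if it is finite and ends in a model or in failure. Chasing a query means chasing its canonical database.

To define *weak acyclicity*, form a graph on the positions of the relations. For each tgd and each left-hand position of a frontier variable $X$, draw an ordinary edge to each right-hand position of $X$, and a special edge to each position of an existential variable. The tgds are weakly acyclic if no cycle contains a special edge.

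We use two standard facts [12, 14].

**(C1)** Suppose that a chase sequence from $I$ ends in a model $U$. Then there is a homomorphism $\eta:I\to U$, computed by the sequence, such that every homomorphism from $I$ to a model $D$ equals $g\eta$ for some homomorphism $g:U\to D$. We call $(U,\eta)$ a *chase result*. If a sequence from $I$ fails, then $I$ has no homomorphism to a model.

**(C2)** If the tgds of Σ are weakly acyclic, every chase sequence from a database of size $n\ge2$ has length at most $n^{e}$, where $e\le 2^{\mathrm{poly}(|\Sigma|)}$. This is Theorem 3.9 of [14], with the exponent given by its proof.

### 2.3 Bag Semantics

Under bag semantics, some relations are declared set valued, and the others may hold tuples with any positive multiplicities. Such a database satisfies Σ if its underlying set database does. Queries have no set variables, and each match contributes the product of the multiplicities of the images of the subgoals.

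We reduce this setting to the previous one, using a variant of the tuple IDs of [9]. For each bag-valued relation $R$, add a relation $R^\#$ and the inclusion dependency
$$R(\bar X)\to\exists I\,R^\#(\bar X,I).$$
Call the enlarged set of dependencies $\Sigma^\#$. Obtain $Q^\#$ from $Q$ by adding, for each occurrence of a subgoal $R(\bar T)$ with $R$ bag valued, a subgoal $R^\#(\bar T,I)$ with a fresh counted variable $I$.

**Proposition 2.1.** *$Q$ and $Q'$ are equivalent under Σ and bag semantics iff $Q^\#\equiv_{\Sigma^\#}Q'^\#$. If $Q$ has a terminating chase sequence under Σ, then $Q^\#$ has one under $\Sigma^\#$.*

*Proof.* Given a model of $\Sigma^\#$, assign to each tuple $\bar t$ of a bag-valued $R$ the multiplicity $|\{i:R^\#(\bar t,i)\}|$, which is positive. This gives a bag database satisfying Σ, and every such bag database arises in this way. The answer to $Q^\#$ on the model is the answer to $Q$ on the bag database.

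For the second claim, repeat the steps of the given sequence and then add the missing $R^\#$-facts. These facts make no further step applicable. ∎

## 3 Problem Statement

The input is a triple $(\Sigma,Q,Q')$, and the question is whether $Q\equiv_\Sigma Q'$. Our positive results concern the following classes.

**Definition 3.1 (Classes of dependencies).**

- $\Sigma\in\mathcal W$ if its tgds are weakly acyclic. Its egds are arbitrary.
- $\Sigma\in\mathcal G$ if its egds are fds and its tgds are *frontier-guarded*, meaning that one left-hand atom contains the whole frontier.
- $\Sigma\in\mathcal K$ if each relation has a designated set of key positions, the egds say exactly that these positions determine the others, and each tgd is *key-directed*. This means that every non-key position on its right-hand side holds an existential variable that occurs nowhere else in the tgd.

Class $\mathcal G$ contains all sets of fds and inclusion dependencies, however they interact. Class $\mathcal K$ contains all sets of primary keys and foreign keys referencing them. A key may consist of all positions, so $\mathcal K$ also contains every set of tgds.

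Each class is preserved by passing from Σ to $\Sigma^\#$, where all positions of $R^\#$ form its key. By Proposition 2.1, our characterization and tests therefore apply to bag semantics, with $\Sigma^\#$ in place of Σ. From now on all databases are set valued. Our lower bounds use bag-set semantics only, so they also hold under bag semantics with all relations declared set valued.

## 4 Equivalence as Mutual Covering

In this section we show why sound chase misses equivalences. We then introduce covering, and prove that it characterizes equivalence whenever models have suitable symmetric extensions.

### 4.1 Motivating Example

**Example 4.1.** Let Σ consist of
$$\sigma_1:\ p(X)\to\exists Y\,r(X,Y),\qquad \sigma_2:\ r(X,Y)\to s(X).$$
Consider, under bag-set semantics,
$$Q(X)\;\text{:-}\;p(X),\qquad Q'(X)\;\text{:-}\;p(X),s(X).$$
In every model $p$ is a subset of $s$, so $Q\equiv_\Sigma Q'$. Chase terminates on both queries.

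The only step applicable to either query adds $r(X,Y)$. This step is unsound in the sense of [9], because it doubles the answer on the model $\{p(1),r(1,2),r(1,3),s(1)\}$. Sound chase thus leaves both queries unchanged, and they are inequivalent without Σ. This contradicts the "only if" direction of [9, Theorem 6.2]. Declaring all relations set valued gives the same contradiction for [9, Theorem 6.1]. ∎

The subgoal $s(X)$ is harmless, but chase reaches it only through a value that must not be counted. We will therefore keep such values, and track separately which values are determined.

### 4.2 Closures and Covering

**Definition 4.2 (Closure).** Let $A$ be a set of elements of a model $D$. Its *closure* $\mathrm{cl}_D(A)$ consists of the elements $u$ with the following property: any two homomorphisms from $D$ to a common model that agree on $A$ also agree on $u$. A set is *closed* if it equals its closure.

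For any database $D$, let $\mathrm{fd}_D(A)$ be the least superset of $A\cup C$ that contains the $j$th entry of an $R$-fact whenever $R:L\to j$ is in Σ and the set contains the $L$-entries of that fact. A set is *fd-closed* if it is fixed by $\mathrm{fd}_D$.

The definitions give the following facts directly.

**(F1)** $\mathrm{cl}_D$ is a closure operator, and $\mathrm{fd}_D(A)\subseteq\mathrm{cl}_D(A)$.

**(F2)** If $g:D\to E$ is a homomorphism, then $g(\mathrm{fd}_D(A))\subseteq \mathrm{fd}_E(g(A))$. If $D$ and $E$ are models, then also $g(\mathrm{cl}_D(A))\subseteq\mathrm{cl}_E(g(A))$.

**Definition 4.3 (Covering).** $Q'$ *covers* $Q$, written $Q\preceq_\Sigma Q'$, if for each model $D$ and each record $t$ of $Q$ in $D$, there is a record $t'$ of $Q'$ in $D$ with the same head such that $t\subseteq\mathrm{cl}_D(t')$.

**Proposition 4.4.** *For every Σ, if $Q\preceq_\Sigma Q'$, then $Q(D)$ is a subbag of $Q'(D)$ for all models $D$.*

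*Proof.* Let $t_1,\dots,t_m$, with $m\geq1$, be the distinct records of $Q$ in $D$ with head $\bar a$. They are the projections of a single record $t$ of $Q$ in the model $D^m$. Choose $t'$ for $t$ as in Definition 4.3.

Each projection of $t'$ is a record of $Q'$ in $D$ with head $\bar a$. If the $i$th and $j$th projections agree on $t'$, they agree on its closure. Then $t_i=t_j$, and so $i=j$. Thus $Q'$ has at least $m$ records with head $\bar a$. ∎

### 4.3 Replicas

**Definition 4.5 (Replica).** Let $S$ be a set of elements of a model $D$, and let $p$ be a prime. A *$p$-replica of $D$ over $S$* is a model $D'$ together with

- homomorphisms $\iota:D\to D'$ and $\rho:D'\to D$ such that $\rho\iota=\mathrm{id}$, and
- an automorphism $\pi$ of $D'$ with $\pi^p=\mathrm{id}$ whose fixed points are exactly $\iota(S)$.

We call Σ *replicable* if every model has, over each of its closed sets, a $p$-replica for infinitely many primes $p$.

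**Theorem 4.6.** *If Σ is replicable, then $Q\equiv_\Sigma Q'$ iff $Q\preceq_\Sigma Q'$ and $Q'\preceq_\Sigma Q$.*

*Proof.* The "if" direction follows from Proposition 4.4.

For the converse, assume $Q\equiv_\Sigma Q'$, and fix a model $D$ and a tuple $\bar a$. For a closed set $S\supseteq\bar a$, consider the records of $Q$ in $D$ with head $\bar a$. Let $n_Q(S)$ count those contained in $S$, and let $m_Q(S)$ count those whose closure is exactly $S$. Then
$$n_Q(S)=\sum_{T\text{ closed},\ \bar a\subseteq T\subseteq S}m_Q(T),\tag{1}$$
and likewise for $Q'$.

Take a $p$-replica $D'$ over $S$, with $p$ greater than both $n_Q(S)$ and $n_{Q'}(S)$. The automorphism $\pi$ permutes the records of $Q$ in $D'$ with head $\iota(\bar a)$. Each orbit has size $1$ or $p$. The fixed records are those contained in $\iota(S)$, and $\iota$ and $\rho$ put them in bijection with the records counted by $n_Q(S)$.

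Hence the multiplicity of $\iota(\bar a)$ in $Q(D')$ is congruent to $n_Q(S)$ modulo $p$. The same holds for $Q'$. Since $Q(D')=Q'(D')$, the choice of $p$ gives $n_Q(S)=n_{Q'}(S)$.

Induction on $|S|$ in (1) now gives $m_Q(S)=m_{Q'}(S)$ for every closed $S\supseteq\bar a$. So each record of either query has the same head and the same closure as some record of the other. ∎

## 5 Existence of Replicas

In this section we show that every Σ in one of our three classes is replicable.

Let $S\supseteq C$ be a set of elements of a database $D$. For an element $d$ and an index $i$, put $d^i=d$ if $d\in S$, and let $d^i$ be a new element $(d,i)$ otherwise. For $n\ge1$, the database $D_n$ has the elements $d^i$ and the facts $R(\bar d^{\,i})$, where $0\le i<n$ and $R(\bar d)$ is a fact of $D$. Thus $D_n$ consists of $n$ copies of $D$ glued along $S$. Define
$$\iota(d)=d^0,\qquad \rho(d^i)=d,\qquad \pi(d^i)=d^{\,(i+1)\bmod n}.$$
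For $n\geq 2$, the fixed points of $\pi$ are exactly the elements of $S$.

### 5.1 Frontier-Guarded Tgds and Fds

**Lemma 5.1.** *Let $\Sigma\in\mathcal G$, let $D$ be a model, and let $S$ be fd-closed. Then every $D_n$ is a model. In particular, $D_p$ is a $p$-replica over $S$ for every prime $p$.*

*Proof.* Consider a match in $D_n$ of the left-hand side of a tgd. The atom containing the frontier is sent into some copy $i$. Apply $\rho$, choose witnesses in $D$, and map them back by $d\mapsto d^i$. This restores the frontier values and satisfies the right-hand side.

Now let $R(\bar d^{\,i})$ and $R(\bar e^{\,l})$ agree on $L$, where $R:L\to j$ is in Σ. Applying $\rho$ shows that $d_j=e_j$, which suffices if $i=l$. If $i\ne l$, the $L$-entries lie in $S$. Then $d_j\in S$, and the two facts again agree on position $j$. ∎

### 5.2 Keys and Key-Directed Tgds

For $\Sigma\in\mathcal K$ we write facts as $R(\bar k;\bar v)$, with the key entries $\bar k$ first. We write $\Sigma_t$ for the set of tgds of Σ.

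**Lemma 5.2.** *Let $\Sigma\in\mathcal K$, let $N$ satisfy $\Sigma_t$, and let $\rho:M\to N$ be a surjective homomorphism. Suppose that a tuple $\bar k$ over $M$ is the key of an $R$-fact of $M$ whenever $\rho(\bar k)$ is the key of an $R$-fact of $N$. Then $M$ satisfies $\Sigma_t$.*

*Proof.* Let $\alpha$ match the left-hand side of a tgd in $M$. Extend $\rho\alpha$ to a match $\beta$ of both sides in $N$. For each existential variable $Z$ in a key position, let $\alpha(Z)$ be any $\rho$-preimage of $\beta(Z)$.

By hypothesis, the key of each right-hand atom is now the key of a fact of $M$. Use these facts to assign the variables in non-key positions. Each such variable occurs only once, so there is no conflict. ∎

**Lemma 5.3.** *Let $\Sigma\in\mathcal K$, let $D$ be a model, and let $S$ be fd-closed. Then $D$ has a $p$-replica over $S$ for every prime $p$.*

*Proof.* We use the elements of $D_p$ and the same maps $\iota,\rho,\pi$, but different facts. For each fact $R(\bar k;\bar v)$ of $D$ and each $\bar k'$ with $\rho(\bar k')=\bar k$, include $R(\bar k';\bar v^{\,i})$. Here $i$ is the index of the first entry of $\bar k'$ outside $S$. If there is no such entry, then $\bar v\subseteq S$ and $i$ is immaterial.

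The keys hold, because they hold in $D$ and $\bar k'$ determines $i$. The maps $\iota$ and $\rho$ are homomorphisms. Shifting all indices permutes the facts, so $\pi$ is an automorphism. The tgds hold by Lemma 5.2. ∎

### 5.3 Weakly Acyclic Dependencies

For $\mathcal W$, glued copies may violate both tgds and egds. We repair them symmetrically, with $p$ witnesses for each application of a tgd. Weak acyclicity ensures that each new element involves a bounded number of indices, and this lets us identify the fixed points. Appendix A gives the proof.

**Lemma 5.4.** *Let $\Sigma\in\mathcal W$, let $D$ be a model, and let $S$ be closed. Then $D$ has a $p$-replica over $S$ for all sufficiently large primes $p$.*

**Theorem 5.5.** *If Σ belongs to $\mathcal W$, $\mathcal G$ or $\mathcal K$, then*
$$Q\equiv_\Sigma Q'\quad\text{iff}\quad Q\preceq_\Sigma Q'\ \text{ and }\ Q'\preceq_\Sigma Q.$$
*For $\mathcal G$ and $\mathcal K$, moreover, $\mathrm{cl}_D=\mathrm{fd}_D$ in every model $D$.*

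*Proof.* Closed sets are fd-closed by (F1). Lemmas 5.1, 5.3 and 5.4 therefore show that Σ is replicable, and Theorem 4.6 applies.

For $\mathcal G$ and $\mathcal K$, take a replica over $S=\mathrm{fd}_D(A)$. The homomorphisms $\iota$ and $\pi\iota$ agree exactly on $S$, so $\mathrm{cl}_D(A)\subseteq S$. The reverse inclusion is (F1). ∎

## 6 Σ-Equivalence Tests

In this section we turn Theorem 5.5 into algorithms, first with and then without a termination assumption. We also bound the size of counterexamples.

### 6.1 Tests When Chase Terminates

Let $(U,\eta)$ be a chase result for $Q$. A *covering mapping* from $Q'$ to $(U,\eta)$ is a match $h$ of $Q'$ in $U$ such that
$$h(\bar X')=\eta(\bar X)\qquad\text{and}\qquad \eta(\bar Y)\subseteq\mathrm{cl}_U\big(h(\bar X',\bar Y')\big).$$

**Theorem 6.1.** *Let Σ belong to $\mathcal W$, $\mathcal G$ or $\mathcal K$, and let both $Q$ and $Q'$ have terminating chase sequences. Then $Q\equiv_\Sigma Q'$ iff either both sequences fail, or neither fails and each query has a covering mapping to the chase result of the other. This condition is decidable.*

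*Proof.* By (C1), the sequence for a query fails exactly when the query is empty on all models. So assume that neither sequence fails. By Theorem 5.5, it suffices to show that $Q\preceq_\Sigma Q'$ iff $Q'$ has a covering mapping to $(U,\eta)$.

If $Q\preceq_\Sigma Q'$, apply Definition 4.3 to the record $\eta(\bar X,\bar Y)$. Conversely, let $h$ be a covering mapping. By (C1), every record of $Q$ in a model has the form $g\eta(\bar X,\bar Y)$. By (F2), it lies in the closure of the record $gh(\bar X',\bar Y')$, which has the same head.

Terminating sequences can be found by breadth-first search, and there are finitely many candidates $h$. It remains to compute $\mathrm{cl}_U(A)$. For $\mathcal G$ and $\mathcal K$, it equals $\mathrm{fd}_U(A)$.

For $\mathcal W$, glue two copies of $U$ along $A\cup C$, and chase the resulting database $U_2$. Chase terminates by (C2). It does not fail, because $U_2$ maps to $U$. Let $(V,\theta)$ be the result. Pairs of homomorphisms from $U$ that agree on $A$ correspond to homomorphisms from $U_2$. Hence, by (C1), $u\in\mathrm{cl}_U(A)$ iff $\theta(u^0)=\theta(u^1)$. ∎

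In Example 4.1, both queries chase to $\{p(X),r(X,Y),s(X)\}$, and $X\mapsto X$ is a covering mapping in both directions.

**Corollary 6.2.** *Equivalence is 2EXPTIME-complete for $\Sigma\in\mathcal W$. For each fixed $\Sigma\in\mathcal W$, it is in NP.*

*Proof.* By (C2), the chase results have at most doubly exponential size. The number of candidate mappings and the cost of each closure computation are then at most doubly exponential as well. For fixed Σ, all the chases take polynomial time, and we guess the two mappings.

For hardness, it is 2EXPTIME-hard to decide whether a set $I$ of ground facts and a weakly acyclic set of tgds entail a Boolean CQ query $q$ [2]. Since chase terminates, finite and unrestricted entailment agree. Add the tgd $q\to\mathit{goal}(c)$, where $\mathit{goal}$ is a fresh relation and $c$ is a constant. This preserves weak acyclicity. The queries $Q()\,\text{:-}\,I$ and $Q'()\,\text{:-}\,I,\mathit{goal}(c)$ are then equivalent iff $q$ is entailed. ∎

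### 6.2 Tests Without Chase Termination

Let $\Sigma\in\mathcal K$. Chase $Q$ with the keys alone, which takes polynomial time. If this fails, then $Q\preceq_\Sigma Q'$ holds vacuously. Otherwise let $(B,\eta)$ be the result.

A *pinning* is a partial map $e$ from $\bar Y'$ to the elements of $B$ such that
$$\eta(\bar Y)\subseteq \mathrm{fd}_B\big(\eta(\bar X)\cup\mathrm{range}(e)\big).$$
Let $\bar V$ list the domain of $e$. We associate with $e$ two queries under set semantics:
$$P_e\big(\eta(\bar X),e(\bar V)\big)\;\text{:-}\;B,\qquad\qquad P'_e(\bar X',\bar V)\;\text{:-}\;\phi'.$$

**Theorem 6.3.** *Let $\Sigma\in\mathcal K$, and suppose that chasing $Q$ with the keys does not fail. The following are equivalent:*

1. *$Q\preceq_\Sigma Q'$;*
2. *$P_e\sqsubseteq_{\Sigma_t}P'_e$ for some pinning $e$;*
3. *$P_e\sqsubseteq_{\Sigma}P'_e$ for some pinning $e$.*

*Consequently, for $\Sigma\in\mathcal K$, equivalence of arbitrary queries is decidable whenever set containment on finite databases is decidable under Σ or under $\Sigma_t$.*

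*Proof.* Condition 2 clearly implies condition 3.

Assume condition 3, and let $t$ be a record of $Q$ in a model $D$. By (C1) applied to the keys, $t=g\eta(\bar X,\bar Y)$ for some homomorphism $g:B\to D$. The containment gives a record $t'$ of $Q'$ that has head $g\eta(\bar X)$ and contains $g(\mathrm{range}(e))$. By (F1) and (F2), $t\subseteq\mathrm{cl}_D(t')$. So condition 1 holds.

Finally, assume condition 1, and suppose that condition 2 fails. For each pinning $e$, choose a database $N_e$ satisfying $\Sigma_t$ and a homomorphism $g_e:B\to N_e$ that sends the head of $P_e$ to a non-answer of $P'_e$. Let $N_0$ have the elements of $B$ and all possible facts. It satisfies $\Sigma_t$, and the identity maps $B$ into it.

Let $N$ be the product of $N_0$ and all the $N_e$, and let $g:B\to N$ be the induced homomorphism. Then $N$ satisfies $\Sigma_t$, and projecting to $N_e$ shows:

> (∗) For no pinning $e$ does $g$ send the head of $P_e$ to an answer of $P'_e$ on $N$.

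Rename elements so that $B$ and $N$ share only $C$. We build a database $M$ on the union of their domains. Let $\rho$ be $g$ on $B$ and the identity on $N$. The facts of $M$ are of two kinds:

- all facts of $B$;
- for each $R$ and each tuple $\bar k$ such that $\bar k$ is not the key of an $R$-fact of $B$ but $\rho(\bar k)$ is the key of an $R$-fact of $N$, exactly one fact $R(\bar k;\bar v)$, chosen so that $R(\rho(\bar k);\bar v)$ is in $N$.

The keys hold in $M$, and $\rho:M\to N$ meets the conditions of Lemma 5.2. So $M$ is a model.

The tuple $\eta(\bar X,\bar Y)$ is a record of $Q$ in $M$. By condition 1 and Theorem 5.5, there is a match $\gamma$ of $Q'$ in $M$ with
$$\gamma(\bar X')=\eta(\bar X),\qquad \eta(\bar Y)\subseteq\mathrm{fd}_M\big(\gamma(\bar X',\bar Y')\big).$$
Let $e$ be the restriction of $\gamma$ to the counted variables that it sends into $B$. Put $F=\mathrm{fd}_B(\eta(\bar X)\cup\mathrm{range}(e))$.

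The set $F\cup\mathrm{dom}(N)$ is fd-closed in $M$. Indeed, a fact of the first kind whose key lies in this set has its key in $F$, and a fact of the second kind has all its non-key entries in $N$. The set contains $\gamma(\bar X',\bar Y')$, so it contains $\eta(\bar Y)$. Since $\eta(\bar Y)$ lies in $B$ and $C\subseteq F$, we get $\eta(\bar Y)\subseteq F$.

Thus $e$ is a pinning, and the match $\rho\gamma$ contradicts (∗).

The last claim follows from Theorem 5.5, since there are finitely many pinnings. ∎

**Corollary 6.4.** *Let $\Sigma\in\mathcal K$ be part of the input.*

1. *If the tgds are inclusion dependencies, equivalence is PSPACE-complete. In particular, it is in PSPACE for primary keys and foreign keys referencing them, whether cyclic or not.*
2. *If the tgds are constant-free and frontier-guarded, equivalence is in 2EXPTIME.*

*Proof.* On finite databases, set containment of CQ queries is in PSPACE under inclusion dependencies [16, 21]. Under frontier-guarded tgds it is in 2EXPTIME, by the bound for finite satisfiability of guarded-negation logic [1]. Pinnings have polynomial size, so enumerating them in condition 2 of Theorem 6.3 gives both upper bounds.

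Finite implication of inclusion dependencies is PSPACE-hard [4]. To decide whether Σ implies $R[L]\subseteq T[L']$, add $T[L']\subseteq G$ for a fresh relation $G$, and let every key consist of all positions. The implication holds iff $Q(\bar X)\,\text{:-}\,R(\bar X)$ and $Q'(\bar X)\,\text{:-}\,R(\bar X),G(\bar X[L])$ are equivalent. For the "if" direction, interpret $G$ as $T[L']$. ∎

### 6.3 Small Counterexample Databases

**Theorem 6.5.** *Let $\Sigma\in\mathcal G$, and let $Q$ and $Q'$ have at most $k$ counted variables each. Suppose that each has a chase sequence that either fails or ends in a model with at most $m$ facts. If $Q\not\equiv_\Sigma Q'$, then the queries differ on a model with at most $(k+1)m$ facts.*

*If Σ consists of fds only, the hypothesis always holds with $m$ equal to the larger number of subgoals.*

*Proof.* By Proposition 4.4 we may assume $Q\not\preceq_\Sigma Q'$. Then $Q$ has a chase result $(U,\eta)$ with at most $m$ facts. By the proof of Theorem 6.1, $Q'$ has no covering mapping to it.

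Use the notation of Theorem 4.6 with $D=U$ and $\bar a=\eta(\bar X)$. For $T=\mathrm{cl}_U(\eta(\bar X,\bar Y))$ we have $m_Q(T)>0=m_{Q'}(T)$. By (1), there is a closed $S\supseteq\bar a$ with $n_Q(S)\ne n_{Q'}(S)$.

Glue $n\geq1$ copies of $U$ along $S$. The result $U_n$ is a model by Lemma 5.1. For a set $J$ of indices, count the records of $Q$ in $U_n$ that have head $\bar a$ and whose entries outside $S$ carry exactly the indices in $J$.

This number depends only on $|J|$, and not on $J$ or $n$. To see this, note that every map between index sets induces a homomorphism between the glued databases. A bijection $J\to J'$ and its inverse, extended arbitrarily to all indices, therefore induce mutually inverse maps on these records.

Call the number $c_{|J|}$. Then $c_0=n_Q(S)$, and $c_j=0$ for $j>k$. The multiplicity of $\bar a$ in $Q(U_n)$ is
$$\sum_{j=0}^{k}c_j\binom nj .$$
The same reasoning applies to $Q'$. So the difference of the two multiplicities is a polynomial in $n$ of degree at most $k$, with nonzero constant term. It is nonzero for some $n\in\{1,\dots,k+1\}$.

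Finally, chase with fds always terminates and never increases the number of facts. ∎

## 7 Chase Termination Does Not Suffice

In this section we show that the restriction on Σ in Theorem 6.1 cannot simply be dropped.

**Theorem 7.1.** *There is a fixed finite set $\Sigma_0$ of constant-free tgds and egds such that:*

1. *every query has a terminating chase sequence under $\Sigma_0$;*
2. *bag-set equivalence of constant-free CQ queries under $\Sigma_0$ is undecidable, and in fact $\Pi^0_1$-complete.*

By item 1 and (C1), set equivalence under $\Sigma_0$ is decidable. Chase cannot fail on constant-free queries, so all the instances in item 2 satisfy the hypothesis of [9].

The two queries in the reduction describe a counter machine, and they count the elements of two relations $a$ and $b$. Each element of $a$ or $b$ has a witness, called a token. If the machine can run for as many steps as the database has tokens, the dependencies force a bijection between $a$ and $b$. Chase needs only finitely many tokens, so it terminates whatever the machine does. Equivalence, however, concerns databases with any number of tokens. Appendix B gives the proof.

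Item 1 asserts that *some* chase sequence terminates. We leave open whether equivalence is decidable when *every* chase sequence on every query terminates.

## 8 Related Work

The closest works are [9] and [11]. Theorem 6.1 provides the guarantee sought in [9] for three classes of dependencies, and extends it to combined semantics. Theorem 6.3 removes the termination hypothesis for one class. Relative to [11], we remove both key-anchorability and acyclicity of foreign keys from the decision procedure. Theorem 6.5 answers the questions in [11, Section 7] on the bound under keys and on polynomial size. We do not treat the comparisons studied there.

Cohen [10] introduced combined semantics, characterized its equivalence by multiset-homomorphisms, and gave a test in presence of inclusion dependencies. Chen and Mengel [7] characterized counting equivalence of primitive positive formulas without dependencies. Feier, Lutz and Przybyłko [15] applied that result to classes of databases arising from guarded tgds. Our covering mappings generalize the variable-onto mappings of [6] and the covering mappings of Chirkova [8], by replacing "is in the image" with "is determined by the image". Closure under keys is also used in [11]. Bag *containment* has recently been shown undecidable even without dependencies [17].

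Several of our tools are borrowed. Inverting Equation (1) follows Lovász [18]. Discarding the nontrivial orbits of an automorphism of prime order is familiar from modular counting [13]. Copying elements to obtain a counting polynomial appears in [7, 11]. Key-directed tgds are modeled on the key-based and non-key-conflicting dependencies of [16, 3], and Rosati [21] studied keys and foreign keys on finite databases under set semantics. In Appendix B, simulating a counter machine by terms in unboundedly many generators is in the spirit of Maróti [19], and the termination argument is the usual one for Todd–Coxeter enumeration.

## Appendix A: Proof of Lemma 5.4

In this appendix, a *structure* may be infinite. Indices range over $\mathbb Z_p$.

### A.1 The Construction

Take the elements $d^i$ of $D_p$ as constant symbols. Those in $S$ carry no index. For each tgd $\sigma$, each existential variable $Z$ of $\sigma$, and each index $i$, take a function symbol $f^i_{\sigma,Z}$ whose arity is the size of the frontier of $\sigma$. Let $\Theta$ be the universal Horn theory consisting of

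- the facts of $D_p$;
- the rule $\phi(\bar X,\bar Y)\to\psi(\bar X,\bar f^{\,i}_\sigma(\bar X))$ for each tgd $\sigma$ and each $i$;
- the egds of Σ.

Let $H$ be the initial structure of $\Theta$. Its elements are the classes $[t]$ of ground terms modulo provable equality, and its facts are the provable ones. It satisfies $\Theta$, and evaluating terms gives a homomorphism from $H$ to any structure satisfying $\Theta$.

Let $E$ be a structure satisfying Σ. An *interpretation* in $E$ consists of

- homomorphisms $g_i:D\to E$, one per index, with a common restriction to $S$, and
- for each index, a family of Skolem functions witnessing the tgds in $E$.

Reading $d^i$ as $g_i(d)$ makes $E$ satisfy $\Theta$. So an interpretation assigns a value in $E$ to every element of $H$.

Fix Skolem functions in $D$ and take every $g_i$ to be the identity. This interpretation gives a homomorphism $\rho:H\to D$. Put $\iota(d)=[d^0]$, so that $\rho\iota=\mathrm{id}$. In particular, distinct members of $C$ stay distinct in $H$.

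Adding $1$ to all indices preserves $\Theta$. It therefore induces an automorphism $\pi$ of the relational part of $H$. We have $\pi^p=\mathrm{id}$, and $\pi$ fixes $\iota(S)$ pointwise.

Let $D'$ be the relational part of $H$, restricted to the elements $[d^i]$ and the elements that occur in facts. It satisfies Σ and is invariant under $\pi$. It remains to show that $D'$ is finite and that, for large $p$, it has no fixed points outside $\iota(S)$.

### A.2 Finiteness

The *rank* of a position is the largest number of special edges on a path ending there. Ranks are finite by weak acyclicity. Give nullary symbols depth $0$. Call a fact of $H$ *shallow* if each of its entries is the class of a term whose depth is at most the rank of that entry's position.

We claim that deleting all non-shallow facts from $H$ leaves a structure satisfying $\Theta$. The facts of $D_p$ are shallow, and deleting facts preserves egds. Now suppose that a rule is matched in shallow facts, and consider an entry of its conclusion.

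- A constant has depth $0$.
- A frontier value is copied along an ordinary edge, so its new position has at least the rank of its old one.
- A Skolem value with no arguments has depth $0$. Otherwise, its position receives a special edge from a position of each argument, so its rank exceeds each of theirs.

The conclusion is therefore shallow, which proves the claim. Every fact of $H$ is provable from $\Theta$, so every fact of $H$ is shallow.

Thus there is a number $b$, depending only on Σ, such that each element of $D'$ is the class of a term with at most $b$ symbols. In particular, $D'$ is finite.

### A.3 The Fixed Points

Let $p>b^2$, and let $u$ be an element of $D'$ fixed by $\pi$. Write $u=[t]$, where $t$ has at most $b$ symbols, and let $J$ be the set of indices in $t$. Since $|J-J|\le b^2<p$, some shift $J+l$ is disjoint from $J$. Shifting the indices of $t$ by $l$ gives a term $t'$ that uses no index in $J$ and satisfies $[t']=\pi^l(u)=u$.

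**Claim 1.** *The value of $u$ under an interpretation in $E$ depends only on $E$ and on the common restriction $s$ of the $g_i$ to $S$.*

Let $\alpha$ and $\beta$ be interpretations with the same $s$. Let $\mu$ agree with $\alpha$ on the indices in $J$, and with $\beta$ on the others. Then $\mu$ is also an interpretation, and
$$\alpha(u)=\alpha(t)=\mu(t)=\mu(t')=\beta(t')=\beta(u).$$
This proves Claim 1. We write $v(E,s)$ for the common value.

**Claim 2.** *If $E$ satisfies Σ and $g:D\to E$ is a homomorphism, then $v(E,g|_S)=g(\rho(u))$.*

Define $\hat g:D\to D\times E$ by $\hat g(d)=(d,g(d))$. We compare two interpretations in $D\times E$, both with $g_i=\hat g$ for all $i$.

In the first, the Skolem functions act coordinatewise, using the fixed functions in $D$ and any Skolem functions in $E$. The value of $u$ is $(\rho(u),v(E,g|_S))$.

In the second, we change each function on arguments of the form $\hat g(\bar d)$, so that it returns $\hat g(f(\bar d))$. Here $f$ is the corresponding fixed function in $D$. These are still Skolem functions. Indeed, if the left-hand side of a tgd holds with frontier $\hat g(\bar d)$, then by projection it holds in $D$ with frontier $\bar d$. So $\psi(\bar d,\bar f(\bar d))$ holds in $D$, and $\hat g$ preserves it.

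By induction on terms, the second interpretation is the map $\hat g\rho$. It gives $u$ the value $(\rho(u),g(\rho(u)))$. By Claim 1 the two values are equal, which proves Claim 2.

By Claim 2, any two homomorphisms from $D$ to a model that agree on $S$ also agree on $\rho(u)$. Since $S$ is closed, $\rho(u)\in S$.

Finally, take $E=H$, with each symbol interpreted as itself. Claim 2 with $g=\iota$ gives
$$u=v(H,\iota|_S)=\iota(\rho(u))\in\iota(S).$$
So $D'$ is a $p$-replica of $D$ over $S$. ∎

## Appendix B: Proof of Theorem 7.1

### B.1 The Dependencies

We call the elements of the unary relations $\mathit{tok}$, $\mathit{word}$ and $\mathit{pt}$ *tokens*, *words* and *points*. Tokens act on words, and words act on points:

**(A1)** $\mathit{word}(W)\wedge \mathit{tok}(T)\to\exists W'\ \mathit{mul}(W,T,W')\wedge \mathit{word}(W')$

**(A2)** $\mathit{pt}(X)\wedge \mathit{word}(Z)\to\exists X'\ \mathit{act}(X,Z,X')\wedge \mathit{pt}(X')$

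**(A3)** In each of $\mathit{mul}$ and $\mathit{act}$, the first two positions determine the third.

We write $W\cdot T$ and $X\circ Z$ for these two partial functions, associating to the left. In the dependencies below, each such product abbreviates a new variable, defined by a $\mathit{mul}$- or $\mathit{act}$-atom added to the *left-hand* side. With this convention, the following four laws are egds:

**(A4)** $W\cdot T\cdot T'=W\cdot T'\cdot T$ and $W\cdot T\cdot T\cdot T=W\cdot T\cdot T$

**(A5)** $X\circ Z\circ Z'=X\circ Z'\circ Z$ and $X\circ Z\circ Z=X$

The next group consists of full tgds that simulate a machine with two counters. In $\mathit{conf}(L,Y_1,Y_2,W)$, the label is $L$, the counters are $Y_1$ and $Y_2$, and $W$ receives one token per step.

**(M1)** $\mathit{start}(L)\wedge \mathit{unit}(E)\to \mathit{conf}(L,E,E,E)$

**(M2)** $\mathit{conf}(L,Y_1,Y_2,W)\wedge \mathit{inc}_1(L,L')\to \mathit{conf}(L',Y_1\cdot T,Y_2,W\cdot T)$

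**(M3)** $\mathit{conf}(L,Y_1\cdot T',Y_2,W)\wedge \mathit{dec}_1(L,L')\to \mathit{conf}(L',Y_1,Y_2,W\cdot T)$

**(M4)** $\mathit{conf}(L,E,Y_2,W)\wedge \mathit{unit}(E)\wedge \mathit{zero}_1(L,L')\to \mathit{conf}(L',E,Y_2,W\cdot T)$

We also include the versions of (M2)–(M4) for the second counter. The next two full tgds derive $\mathit{all}(Z,W)$ when the simulation succeeds on $W$ extended by each subsequence of the tokens of $Z$.

**(M5)** $\mathit{conf}(L,Y_1,Y_2,W)\wedge \mathit{unit}(E)\to \mathit{all}(E,W)$

**(M6)** $\mathit{all}(Z,W)\wedge \mathit{all}(Z,W\cdot T)\to \mathit{all}(Z\cdot T,W)$

Finally, for $(s,s')=(a,b)$ and for $(s,s')=(b,a)$, we include:

**(P1)** $s(X)\to\exists T\ \mathit{tok}(T)\wedge \mathit{pt}(X)\wedge \mathit{in}_s(T,X)$

**(P2)** $\mathit{tok}(T)\wedge \mathit{pt}(X)\wedge \mathit{in}_s(T,X)\to s(X)$

**(P3)** $\mathit{unit}(E)\wedge \mathit{all}(Z\cdot T,E)\wedge \mathit{in}_s(T,X)\to \mathit{in}_{s'}\big(T,X\circ(Z\cdot T)\big)$

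These dependencies form $\Sigma_0$. Only (A1), (A2) and (P1) have existential variables.

### B.2 Termination

**Lemma B.1.** *Every database has a terminating chase sequence under $\Sigma_0$.*

*Proof.* First apply (P1) exhaustively. This creates no $a$- or $b$-facts, so it ends, in a database $I_0$. Afterwards (P1) never becomes applicable again. New $a$- and $b$-facts come from (P2), whose premise supplies the witness, and identifications preserve witnesses.

Now proceed in rounds. In each round, apply (A1) and (A2), where applicable, to all pairs of elements present at the start of the round. Then apply the egds and full tgds exhaustively. Each round is finite. Let $I_m$ be the database after round $m$.

Order the elements by age, with constants oldest, and keep the older element in each identification. If a step fails we are done, so assume that none does. Each element $u$ is replaced only finitely often, and so has a *final* representative $u^*$.

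Let $U$ consist of the final elements and the facts $R(\bar u^*)$, for all facts $R(\bar u)$ that ever occur. Each fact of $U$ belongs to $I_m$ for all large $m$. So any match in $U$ of the left-hand side of a dependency lies in some $I_m$, and is satisfied by the end of the next round. Hence $U$ satisfies $\Sigma_0$.

We show that $U$ is finite. Let $O$ be the finite set of final representatives of elements of $I_0$.

- No token is created after $I_0$, so all tokens of $U$ lie in $O$.
- Only (A1) creates words. So each word of $U$ is $o\cdot\tau_1\cdots\tau_r$ for a word $o\in O$ and tokens $\tau_j$. By (A4), we may sort the tokens and use each at most twice. Hence there are finitely many words.
- After $I_0$, only (A2) creates points. So each point of $U$ is $o\circ z_1\circ\dots\circ z_r$ for a point $o\in O$ and words $z_j$. By (A5), there are finitely many points.

Every element created after $I_0$ is a word or a point, so $U$ is finite.

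Choose $m\ge1$ so large that $I_m$ contains $U$ and all elements of $I_0$ have been replaced by their final representatives. Each later element was created as a product of earlier ones, so $I_m$ is generated from $O$ by its two partial functions.

Suppose that $\mathit{mul}(u,v,w)$ is in $I_m$, with $u$ and $v$ final. Then $\mathit{mul}(u,v,w^*)$ is in $U$, and hence in $I_m$. By (A3), $w=w^*$. The same argument applies to $\mathit{act}$. So all elements of $I_m$ are final, and $I_m=U$ is a model. ∎

### B.3 The Reduction

Consider a deterministic two-counter machine, started at label $L_0$ with both counters zero. Each label other than the halting label has one instruction, of one of two kinds:

- increment counter $j$ and go to $L'$;
- if counter $j$ is zero go to $L'$, and otherwise decrement it and go to $L''$.

Non-halting of such machines is $\Pi^0_1$-complete [20].

Treat the labels as variables. Let $\Gamma(E,\bar L)$ be the conjunction of $\mathit{unit}(E)$, $\mathit{word}(E)$, $\mathit{start}(L_0)$, and the following atoms for the instruction at each label $L$:

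- $\mathit{inc}_j(L,L')$ for an instruction of the first kind;
- $\mathit{zero}_j(L,L')$ and $\mathit{dec}_j(L,L'')$ for an instruction of the second kind.

Define
$$Q_a(E,\bar L)\;\text{:-}\;\Gamma(E,\bar L),\,a(X),\qquad\qquad Q_b(E,\bar L)\;\text{:-}\;\Gamma(E,\bar L),\,b(X).$$
These queries are bag-set equivalent under $\Sigma_0$ iff $|a|=|b|$ in every model in which $\Gamma$ has a match.

**Lemma B.2.** *If the machine does not halt, then $Q_a\equiv_{\Sigma_0}Q_b$.*

*Proof.* Fix a model and a match of $\Gamma$, and let $e$ be the value of $E$. By a *product of length $m$* we mean an element $e\cdot\tau_1\cdots\tau_m$, where the $\tau_j$ are tokens, not necessarily distinct. All products are defined and are words, by (A1).

Induction on $m$, using (M1)–(M4), shows that for each product $w$ of length $m$ there is a fact $\mathit{conf}(l,y_1,y_2,w)$. Here $l$ is the value of the label reached after $m$ steps, and $y_j$ is a product whose length is the value of counter $j$ at that time.

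By (M5), $\mathit{all}(e,w)$ holds for all products $w$. By (M6) and induction on the length of $z$, $\mathit{all}(z,w)$ holds for all products $z$ and $w$.

The model is finite, so we may let $z$ be the product of all its tokens. Then $\mathit{all}(z,e)$ holds. By (A4), for every token $\tau$ we can write $z=z'\cdot\tau$.

Let $x\in a$. By (P1), $x$ is a point and $\mathit{in}_a(\tau,x)$ holds for some token $\tau$. By (A2), $x\circ z$ is defined and is a point. By (P3) and (P2), it lies in $b$. Symmetrically, $x\mapsto x\circ z$ maps $b$ into $a$. By (A5) these two maps are mutually inverse, so $|a|=|b|$. ∎

**Lemma B.3.** *If the machine halts, then $Q_a\not\equiv_{\Sigma_0}Q_b$.*

*Proof.* Let the machine halt after exactly $n-1$ steps. We build a model from four disjoint sets:

- the labels of the machine;
- the tokens $1,\dots,n$;
- the words $\{0,1,2\}^n$;
- the points $\{0,1\}^n$.

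The only element of $\mathit{unit}$ is the zero word. The relations $\mathit{start}$, $\mathit{inc}_j$, $\mathit{dec}_j$ and $\mathit{zero}_j$ hold exactly as listed in $\Gamma$, so $\Gamma$ has a match.

Let $w\cdot\tau$ increase coordinate $\tau$ of $w$ by one, unless it is already $2$. Let $x\circ z$ flip coordinate $j$ of $x$, where $j$ is least with $z_j=0$. If there is no such $j$, let $x\circ z=x$. Then (A1)–(A5) hold.

Write $|w|$ for the sum of the coordinates of $w$. Call a word *plain* if none of its coordinates is $2$. For labels $l$ and words $y_1,y_2,z,w$, define the following.

- If $w$ is not plain, then $\mathit{conf}(l,y_1,y_2,w)$ and $\mathit{all}(z,w)$ always hold.
- If $w$ is plain, then $\mathit{conf}(l,y_1,y_2,w)$ holds iff $|w|<n$, both $y_1\le w$ and $y_2\le w$ coordinatewise, and $(l,|y_1|,|y_2|)$ is the configuration after $|w|$ steps.
- If $w$ is plain, then $\mathit{all}(z,w)$ holds iff $z_j=w_j=0$ for some $j$.

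Rule (M1) clearly holds.

For (M2)–(M4), let $w$ and $\tau$ be the values of $W$ and $T$. The conclusion is automatic unless $w\cdot\tau$ is plain. In that case $w$ is plain and $w_\tau=0$, so the premise describes the true configuration after $|w|$ steps. Both counter words are at most $w$. Hence multiplying one by $\tau$ raises its sum by exactly one, and removing a factor $\tau'$ lowers its sum by exactly one. Rule (M3) applies only to a nonzero counter, and (M4) only to a zero counter. Each rule therefore performs the true next step. In particular $|w|+1<n$, and the new counter words are at most $w\cdot\tau$. So the conclusion holds.

Rule (M5) holds because a word $w$ with $|w|<n$ has a zero coordinate.

For (M6), we may assume that $w$ is plain. If $w_\tau=1$, the first premise gives a coordinate $j\ne\tau$ with $z_j=w_j=0$. If $w_\tau=0$, then $w\cdot\tau$ is plain, and the second premise gives such a coordinate. In both cases $\mathit{all}(z\cdot\tau,w)$ holds.

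Finally, define the remaining relations on tokens $\tau$ and points $x$:

- $\mathit{in}_a(\tau,x)$ holds iff $x_\tau=1$ and $|x|$ is even;
- $\mathit{in}_b(\tau,x)$ holds iff $x_\tau=1$ and $|x|$ is odd;
- $a$ consists of the nonzero points with even sum, and $b$ consists of the points with odd sum.

Then (P1) and (P2) hold. In (P3), the premise says that $z\cdot\tau$ has a zero coordinate, and no such coordinate can be $\tau$. So acting by $z\cdot\tau$ changes the parity of $|x|$ and preserves $x_\tau=1$. Thus (P3) holds.

In this model $|a|=2^{n-1}-1$, whereas $|b|=2^{n-1}$. ∎

Lemma B.1 gives item 1 of Theorem 7.1. Lemmas B.2 and B.3 give $\Pi^0_1$-hardness. Inequivalence is witnessed by a finite database, so equivalence is in $\Pi^0_1$. This proves the theorem. ∎
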